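\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\Ed}{\mathcal E_\alpha}
\newcommand{\mU}{\mathbf U}
\newcommand{\mC}{\mathbf C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\capn}[1]{\|#1\|_{\mathrm{cap}}}
\newcommand{\mean}{\operatorname{mean}}

\title{Convolutional Generators Adapt to the Geometry of Edges:\\
Denoising Beyond Wavelets with Early-Stopped Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An untrained convolutional generator, fitted to one noisy image and stopped early, competes
with the best classical denoisers. The existing theory describes it as a linear low-pass
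filter, which cannot account for this performance on images with edges. We restore one
component that the theory omits, channel normalization, and prove that gradient descent on a
randomly initialized two-layer generator of polynomial width exploits the regularity of
contours. For images that are superpositions of any number of $C^2$ edges with bounded total
contrast, at effective noise level $\sigma$, the squared error is $\sigma^{16/15}$ with a
flat low-pass filter and $\sigma^{10/9}$ with a tuned one, up to logarithmic factors. Linear
filters cannot improve on $\sigma^{2/3}$, nor Haar wavelet shrinkage on $\sigma$. We show
that $\sigma^{10/9}$ is the minimax rate of the class, and obtain matching bounds for edges
of every higher integer smoothness and for volumes. The architecture contains no directional
or multiscale filters. Rectification and normalization turn smooth random channels into thin
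needles of all orientations, and gradient descent amplifies the ones it needs.
\end{abstract}

\section{Introduction}

A convolutional network can denoise an image without having seen any other image. In the
deep image prior \cite{UVL18}, a randomly initialized generator is fitted to the noisy
pixels and the optimization is stopped early. The deep decoder \cite{HH19} reduces the
generator to four operations: fixed smoothing filters, linear combinations of channels,
ReLUs, and channel normalization.

Heckel and Soltanolkotabi \cite{HS20a} proved that this procedure denoises smooth signals.
They showed that a wide two-layer generator without normalization behaves like a linear
filter that fits low frequencies first. Their experiments show more: on natural images the
early-stopped deep decoder outperforms BM3D. A linear filter does not explain this, as
\cite{TTD21} pointed out, because it blurs edges.

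Classical denoising theory distinguishes three kinds of methods for images with edges.
Linear filters smooth by the same amount everywhere. Wavelet shrinkage adapts to the
\emph{location} of edges. Geometric methods such as wedgelets and curvelets
\cite{Don99,CD04} also exploit the regularity of the image \emph{along} an edge, and they are
built from directional elements for this purpose. Each step improves the error by a power of
the noise level. This paper places convolutional generators in the third group:
\begin{center}
\emph{A convolutional generator with channel normalization, fitted by early-stopped gradient
descent, denoises curved edges at a faster rate than wavelet shrinkage.}
\end{center}

\subsection{Contributions and overview of results}

We observe $n$ pixels with Gaussian noise of standard deviation $\varsigma$ and put
$\sigma=\varsigma/\sqrt n$. Our image model $\Ed$ is the convex hull of piecewise smooth
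functions with a $C^\alpha$ edge. Its elements may have arbitrarily many edges, which may
cross, as long as the contrasts are summable.

\begin{itemize}
\item We prove denoising rates on $\Ed$ for gradient descent on all parameters of a two-layer
generator, with polynomially many channels and iterations (Theorem~\ref{thm:main}).

\item We determine the minimax rate of $\Ed$ up to logarithms, and it is the rate that the
generator attains with a tuned filter (Theorem~\ref{thm:lower}). The table gives three
cases, with logarithmic factors omitted.
\begin{center}
\begin{tabular}{lccc}
 & images, $C^2$ edges & images, $C^3$ edges & volumes, $C^2$ edges\\ \hline
linear filters, at least & $\sigma^{2/3}$ & $\sigma^{2/3}$ & $\sigma^{1/2}$\\
Haar shrinkage, at least & $\sigma$ & $\sigma$ & $\sigma^{2/3}$\\
generator, flat filter & $\sigma^{16/15}$ & $\sigma^{13/12}$ & $\sigma$\\
generator, tuned filter & $\sigma^{10/9}$ & $\sigma^{8/7}$ & $\sigma$\\
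any estimator, at least & $\sigma^{10/9}$ & $\sigma^{8/7}$ & $\sigma$
\end{tabular}
\end{center}

\item The upper bounds follow from an oracle inequality for the iterates that holds for every
image (Theorem~\ref{thm:dyn}). Its variance term is that of a linear low-pass filter, as in
\cite{HS20a}. Its bias term is that of the same filter \emph{after} any sparse combination of
small, thin or bent bumps has been removed from the image.
\end{itemize}

\section{Convolutional generators}

Images ($d=2$) and volumes ($d=3$) live on the grid of $n=N^d$ points in the torus
$\TT^d=\R^d/\mathbb Z^d$, where $N$ is a power of two. For pixel vectors we use
$\ip ab=\frac1n\sum_i a_ib_i$ and the associated norm $\|\cdot\|$. We write
$\Pi a=a-\mean(a)\mathbf 1$ and $a_+=\mathrm{ReLU}(a)$. Fourier coefficients $\hat a(\xi)$,
$\xi\in(-N/2,N/2]^d$, are normalized so that $\sum_\xi|\hat a(\xi)|^2=\|a\|^2$. The
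contraction $P:L^2(\TT^d)\to\R^n$ averages a function over each pixel.

\subsection{The importance of channel normalization}

Channel normalization \cite{HH19} maps a channel $a$ to
$\gamma\,\Pi a/\sqrt{\|\Pi a\|^2+\epsilon}+\beta\mathbf 1$, with a trainable gain $\gamma$, a
trainable bias $\beta$, and a small constant $\epsilon$. It has two effects here.

First, consider a smooth channel whose maximum is barely positive. The ReLU leaves a small
cap. If the maximum is nearly degenerate, the cap is a thin needle, which can have any
orientation and can be bent. Such a cap has a tiny norm, but normalization rescales it to
norm close to one. A wide random layer therefore contains a multiscale, directional
dictionary, even though its filter passes only a few frequencies.

Second, the coefficient of a channel is the product of its gain and its output weight.
Gradient descent changes such products multiplicatively, so it can amplify rare channels.

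\subsection{The two-layer generator studied in this paper}\label{sec:model}

We take the generator of \cite{HS20a} and put the normalization back:
\begin{equation}\label{eq:gen}
G=\mathrm{cn}(\mathrm{ReLU}(\mU\mC))\,v=\sum_{j=1}^k v_j\big(\gamma_j\phi(c_j)+\beta_j\mathbf 1\big),
\qquad
\phi(c)=\frac{\Pi(\mU c)_+}{\sqrt{\|\Pi(\mU c)_+\|^2+\epsilon}} .
\end{equation}
Here $c_1,\dots,c_k\in\R^n$ are the columns of $\mC$, the matrix $\mU$ is a fixed real
circular convolution with eigenvalues $u_\xi$, and $\epsilon=n^{-14}$. We fix constants
$r\in\mathbb N$, $r\ge1$, and $a\ge31$, and assume that the filter is low-pass:
\begin{equation}\label{eq:lowpass}
1\le|u_\xi|\le n^a\quad\text{for }|\xi|_\infty\le r,
\qquad |u_\xi|\le n^{-13}\quad\text{otherwise}.
\end{equation}
We use two examples.
\begin{itemize}
\item The \emph{flat filter} has $u_\xi=1$ for $|\xi|_\infty\le r$ and $u_\xi=0$ otherwise.
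\item The \emph{tuned filter with cutoff $L$} is the flat filter with two changes:
$u_0=n^{31}$, which amounts to a large random offset in each channel, and $u_\xi=n^{-13}$
for $r<|\xi|_\infty\le L$.
\end{itemize}
A channel can be positive at a single pixel, so for $k\ge n$ the generator can represent
every image, including noise.

We initialize $\mC$ with i.i.d.\ $\mathcal N(0,1)$ entries, $v_j=\pm\omega/\sqrt k$ with
arbitrary signs, and $\gamma_j=\beta_j=0$. Given
\[
y=x+z,\qquad z\sim\mathcal N(0,\varsigma^2 I),
\]
we run gradient descent with step size $\eta$ on $\frac12\|G-\Pi y\|^2$ with respect to all
of $\mC,v,\gamma,\beta$. The derivative of the ReLU at zero may be any number in $[0,1]$. The
estimate after $\tau$ steps is $\tilde x_\tau=\mean(y)\mathbf 1+G_\tau$.

\paragraph{Conventions.} We assume $\varsigma_0/\sqrt n\le\sigma\le1/\log n$ for a fixed
$\varsigma_0>0$, which covers every fixed noise level per pixel. The width is
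$k=\lceil n^A\rceil$, where $A$ is any constant above a threshold $A_0(a,r)$. We assume
$n^{-a}\le\omega\le n^a$ and $\eta\le c/(n+\omega^2)$, and we set
\[
T_*=\frac{1}{108\,\sigma\sqrt{\log k}} .
\]
The constants $c,C>0$ may depend on $a,A,r,\varsigma_0$ and the smoothness $\alpha$ below,
and $n$ is sufficiently large in terms of these.

\section{Warmup: Dynamics of gradient descent on a fixed dictionary}\label{sec:warm}

As long as $\beta=0$, the residual $\Pi y-G$ has mean zero, so the gradient in $\beta$
vanishes. Thus $\beta=0$ throughout. With $b_j=\ip{\Pi y-G}{\phi(c_j)}$, one step maps
$(v_j,\gamma_j)$ to $(v_j+\eta b_j\gamma_j,\ \gamma_j+\eta b_jv_j)$. The weights
$w_{j,\pm}=(v_j\pm\gamma_j)^2/4$ therefore obey
\begin{equation}\label{eq:mult}
G=\sum_{j,\pm}w_{j,\pm}\,\big(\pm\phi(c_j)\big),\qquad
w_{j,\pm}\leftarrow w_{j,\pm}(1\pm\eta b_j)^2 ,
\end{equation}
and they all start at $\omega^2/(4k)$.

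We first study such updates for a fixed dictionary. We allow errors in the correlations,
which will later absorb both the noise and the motion of the channels. For nonnegative
vectors put $\mathrm{KL}(\bar w,w)=\sum_i(\bar w_i\log(\bar w_i/w_i)-\bar w_i+w_i)$.

\begin{proposition}\label{prop}
Let $\|\phi_i\|\le1$ and $F_t=\sum_iw_i^t\phi_i$, with $w^0>0$ and $F_0=0$. Let
$T=\eta\tau\ge1$, and suppose that for $t<\tau$,
\begin{equation}\label{eq:hyp}
w_i^{t+1}=w_i^t(1+\eta b_i^t)^2,\qquad
|b_i^t-\ip{x-F_t}{\phi_i}|\le\lambda_i\le\frac1{36T}.
\end{equation}
Let $\bar w\ge0$ be any vector, let
\[
K\ge\mathrm{KL}(\bar w,w^0)+T\Big\|x-\sum_i\bar w_i\phi_i\Big\|^2+T^2\sum_i\lambda_i^2\bar w_i,
\qquad M=K+\sum_i\bar w_i,
\]
and assume $\eta(1+\|x\|+M)\le1/500$. Then
\[
\|x-F_\tau\|^2\le66K/T .
\]
Moreover, $\sum_iw^t_i\le72M$ and $\|x-F_t\|^2\le\|x\|^2+10K/T$ for $t\le\tau$. These two
bounds require \eqref{eq:hyp} only for the steps before $t$.
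\end{proposition}

The divergence is quadratic in small changes of a weight and nearly linear in large ones.
Gradient descent can thus combine a kernel method, using many channels a little, with a
sparse method, using a few channels heavily.

\section{Dynamics of gradient descent on convolutional generators}

We begin with the image model.

\begin{definition}[Superpositions of edges]
Let $\alpha\ge2$ be an integer. An \emph{edge} is the periodization of a function on $\R^d$
which, in some rotated and translated coordinates $s=(s_1,s')$, has the form
\[
\chi(s)\,1\{s_1>\psi(s')\}.
\]
Here $\chi\in C^2$ is supported in $|s|\le1/4$ with derivatives of orders $0,1,2$ bounded by
one, and $\psi\in C^\alpha$ has derivatives of orders $1,\dots,\alpha$ bounded by one. The
class $\Ed$ is the closed convex hull of all edges in $L^2(\TT^d)$.
\end{definition}

By a partition of unity, a cartoon image $f_0+f_1 1_B$ with $f_0,f_1\in C^2$ and
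$\partial B\in C^\alpha$ is a constant multiple of an element of $\Ed$. The class is a
geometric counterpart of the total variation ball, whose elements are superpositions of sets
of finite perimeter. The rates are expressed through
\[
\kappa=\frac12\Big(1-\frac{d-1}{\alpha}\Big)\in[0,1/2).
\]

\begin{theorem}[Denoising edges with early stopping]\label{thm:main}
Let $r\ge\alpha-1$ and stop after $\tau=\lfloor T_*/\eta\rfloor$ iterations. For each of the
two filters below there is an initial scale $\omega$, not depending on the image, such that
for every $x=Pf$ with $f\in\Ed$, with probability at least $1-1/n$:
\begin{enumerate}
\item[(a)] with the flat filter,
\[
\|\tilde x_\tau-x\|^2\le C\,\sigma^{1+\frac{2\kappa}{(d+1)(d+2\kappa)}}\log^3n;
\]
\item[(b)] with the tuned filter with cutoff $L=\lceil\sigma^{-1/(d+\kappa)}\log^3n\rceil$,
\[
\|\tilde x_\tau-x\|^2\le C\,\sigma^{1+\frac{\kappa}{d+\kappa}}\log^{3d+1}n .
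\]
\end{enumerate}
\end{theorem}

For images, the exponent in (b) is $(6\alpha-2)/(5\alpha-1)$. For $C^2$ edges one may take
$r=1$, so the flat filter in (a) passes only nine frequencies.

Theorem~\ref{thm:main} follows from a bound for arbitrary images, which involves two
quantities. The first plays the role of the dual kernel of \cite{HS20a}.

\begin{definition}[Dual kernel]
The dual kernel of the generator is $\mu_\xi=\E|\widehat{\phi(c)}(\xi)|^2$, where
$c\sim\mathcal N(0,I)$.
\end{definition}

\begin{definition}[Cap norm]
Let $\mathcal T_r$ be the real trigonometric polynomials on $\TT^d$ of degree at most $r$ in
each variable. For $g\in L^2(\TT^d)$ let
\[
\capn g=\inf\Big\{\int\big(\|q_+\|_{L^2}+n^{-6}\|q\|_\infty\big)\,d|\nu|(q)\ :\ g=\int q_+\,d\nu(q)\Big\},
\]
where $\nu$ ranges over signed measures on $\mathcal T_r$.
\end{definition}

Apart from the small second term, this is the $\ell_1$ norm with respect to the dictionary of
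all $L^2$-normalized caps $q_+$.

\begin{theorem}[Reconstruction dynamics]\label{thm:dyn}
Let the filter obey \eqref{eq:lowpass} and let $\|x\|\le1$. Fix $\tau$ with
$T=\eta\tau\in[1,T_*]$, and put $\Gamma=T\omega^2$ and
$p=1+\sum_\xi\min(1,\Gamma\mu_\xi)$. With probability at least $1-1/n$,
\begin{equation}\label{eq:oracle}
\|\tilde x_\tau-x\|^2\le
\underbrace{C\inf_g\bigg\{\sum_{\xi\ne0}\frac{|\hat x(\xi)-\widehat{Pg}(\xi)|^2}{1+\Gamma\mu_\xi}
+\frac{\log n}{T}\capn g\bigg\}}_{\text{error in fitting the signal}}
+\underbrace{C\sigma^2p\log n}_{\text{fit of the noise}} .
\end{equation}
\end{theorem}

With $g=0$, this is the bias--variance bound of a linear filter with $p$ effective degrees of
freedom, and $\sigma^2p=\varsigma^2p/n$ is the rate of \cite{HS20a}. The infimum over $g$ is
the nonlinear gain. An edge blurred to width $\delta$ is left to the linear filter. What
remains is covered by needles of width $\delta$ and length $\delta^{1/\alpha}$, together with
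thinner ones, and has cap norm about $\delta^\kappa$.

The proof shows that every cap is close to many initial channels, and that each channel has
many others whose growth bounds its own. Hence no single channel receives a large
coefficient, and the inner weights move little. The gains do change the tangent kernel, and
we follow them with Proposition~\ref{prop} instead of linearizing.

\subsection{Optimality}

Call an estimator a \emph{Haar shrinkage rule} if each of its Haar wavelet coefficients is at
most as large in modulus as the corresponding coefficient of $y$. This includes hard, soft,
block and tree thresholding with arbitrary, even image-dependent, thresholds.

\begin{theorem}[Lower bounds]\label{thm:lower}
The risk $\sup_{f\in\Ed}\E\|\tilde x(y)-Pf\|^2$ is at least
\begin{enumerate}
\item[(a)] $c\,\sigma^{1+\frac\kappa{d+\kappa}}/\log n$ for every estimator,
\item[(b)] $c\,\sigma^{2/d}$ for every Haar shrinkage rule,
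\item[(c)] $c\,\sigma^{2/(d+1)}$ for every affine estimator.
\end{enumerate}
\end{theorem}

If the output of the generator is clipped to $[-1,1]$, the bounds of Theorem~\ref{thm:main}
also hold in expectation, since $1/n\le C\sigma^2$. Thus Theorem~\ref{thm:main}(b) is minimax
optimal up to logarithms. For volumes with $C^2$ edges, so is Theorem~\ref{thm:main}(a).
Parts (b) and (c) of Theorem~\ref{thm:lower} are versions of classical facts and are included
for comparison. Part (c) applies to every generator with a fixed input that is replaced by
its linearization.

\subsection{Scope of the results}

Like the theory of \cite{HS20a}, ours concerns two layers and widths far above those used in
practice. We have not optimized the exponents. The gains start at zero, and the scale
$\omega$ and the cutoff $L$ are chosen from $\sigma$ and $\alpha$. The tuned filter is
constructed to make the dual kernel drop sharply. Only the flat filter is an ordinary one.

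For a \emph{single} two-dimensional cartoon with $C^2$ edges, curvelets achieve
$\sigma^{4/3}$ up to logarithms \cite{CD04}. By Theorem~\ref{thm:lower} no method does so on
all of $\mathcal E_2$. We do not know whether the generator does so on single cartoons.

\section{Related literature}

The closest work is \cite{HS20a}. Its linearization was extended to compressive sensing in
\cite{HS20b}. Jahn and Jin \cite{JJ24} removed the dependence on the smallest singular value
and proved optimal rates under source conditions with the discrepancy principle. Tachella,
Tang and Davies \cite{TTD21} showed that the tangent kernel is a non-local filter when the
noisy image is the network input, and a fixed filter when the input is random. We know of no
published guarantee in which gradient descent on an untrained convolutional generator
improves on wavelet rates. A bound that depends only on the total variation cannot do so,
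because the minimax rate of the total variation ball is $n^{-1/d}$, up to logarithms, at a
fixed noise level \cite{SWT16}.

Neural networks approximate piecewise smooth functions optimally \cite{PV18}, and global
minimizers of constrained or penalized least squares adapt to inhomogeneous smoothness
\cite{IF19,PN23,ZW23}. These results do not cover the iterates of gradient descent.

It is well known that product parameterizations lead to multiplicative updates and to a bias
between $\ell_2$ and $\ell_1$ \cite{VKR19,Woo20,Chi22}. The product of gain and output weight
in batch normalization was related to $\ell_1$ penalties in \cite{Erg22}.
Proposition~\ref{prop} adapts the potential argument for early-stopped mirror descent of
\cite{VKR20}; see also \cite{WKR25}. The right side of \eqref{eq:oracle} resembles the
dense-plus-sparse penalty of \cite{CHL17}, and we remove a subspace from the noise as
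\cite{DHL17} does for the Lasso. Cutting an edge into thin pieces is the idea behind
curvelets \cite{CD04}, and bending the pieces is the idea behind bandelets \cite{LM05}. Our
minimax lower bound superposes oscillations in many directions, as do the entropy bounds for
convex hulls of ridge functions in \cite{SX24}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Let $\rho$ be the tensor product of $d$ copies of the standard bump $e^{-1/(1-s^2)}$,
normalized to have integral one. It is even, supported in $[-1,1]^d$, and obeys
$|\hat\rho(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. Write $f_\delta$ for the convolution of $f$ with
$\delta^{-d}\rho(\cdot/\delta)$. We combine Theorem~\ref{thm:dyn} with two lemmas, proven in
Appendices~\ref{app:edge} and~\ref{app:dual}.

\begin{lemma}[The fine part of an edge has small cap norm]\label{lem:edge}
Let $r\ge\alpha-1$, $f\in\Ed$ and $1/n\le\delta\le c$. There is a function $g$ with
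$\|f-f_\delta-g\|_{L^2}^2\le C/n$ and $\capn g\le C\delta^\kappa\log n$.
\end{lemma}

\begin{lemma}[Dual kernels]\label{lem:dual}
(a) For the flat filter, $\sum_\xi|\xi|^2\mu_\xi\le C\log n$, and
$\mu_\xi\ge c|\xi|^{-(d+2)}$ for $0<|\xi|\le cN$.
(b) For the tuned filter with $r\le L<N/2$, we have $\sum_{|\xi|_\infty>L}\mu_\xi\le n^{-30}$,
and $\mu_\xi\ge n^{-29}$ for $0<|\xi|_\infty\le L$.
\end{lemma}

The stopping time obeys $T_*/2\le T\le T_*$ and $T\ge1$. Insert the function $g$ of
Lemma~\ref{lem:edge} into \eqref{eq:oracle}. Since $1/n\le C\sigma^2$,
\begin{equation}\label{eq:three}
\|\tilde x_\tau-x\|^2\le C\sum_{\xi\ne0}\frac{|\widehat{Pf_\delta}(\xi)|^2}{1+\Gamma\mu_\xi}
+C\sigma\delta^\kappa\log^{5/2}n+C\sigma^2p\log n .
\end{equation}
Every edge, and by convexity every $f\in\Ed$, obeys $\|f(\cdot+s)-f\|_{L^2}^2\le C|s|$. Hence
the energy of $f$ at frequencies $|\xi|_\infty>L'$ is at most $C/(1+L')$. The contraction $P$
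does not raise the degree of a trigonometric polynomial, so for all $L'\ge0$,
\begin{equation}\label{eq:tail}
\sum_{|\xi|_\infty>L'}|\widehat{Pf_\delta}(\xi)|^2\le\frac{C}{1+L'}\,e^{-c\sqrt{\delta L'}} .
\end{equation}

\paragraph{Part (a).} Choose
\[
\delta=\sigma^{\frac2{(d+1)(d+2\kappa)}},\qquad
\omega^2=T_*^{-1}(\delta^\kappa/\sigma)^{(d+2)/d}.
\]
Then $\Gamma\asymp(\delta^\kappa/\sigma)^{(d+2)/d}$ and $1\le\Gamma\le N^{d+2}$. Split the sum
defining $p$ at $|\xi|=\Gamma^{1/(d+2)}$. Lemma~\ref{lem:dual}(a) gives
$p\le C\Gamma^{d/(d+2)}\log n$, so $\sigma^2p\le C\sigma\delta^\kappa\log n$. We also have
$(1+\Gamma\mu_\xi)^{-1}\le C|\xi|^{d+2}/\Gamma$ for all $\xi\ne0$: this follows from the lemma
if $|\xi|\le cN$, and from $\Gamma\le N^{d+2}$ otherwise. Summing \eqref{eq:tail} over dyadic
shells bounds the first term of \eqref{eq:three} by $C\Gamma^{-1}\delta^{-(d+1)}$, which is at
most $C\sigma\delta^\kappa$ by the choice of $\delta$.

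\paragraph{Part (b).} Choose $\delta=\sigma^{1/(d+\kappa)}$ and $\omega^2=n^{30}/T_*$, so that
$\Gamma\asymp n^{30}$. Note that $r\le L\le C\sqrt N\log^3n<N/2$. Lemma~\ref{lem:dual}(b) gives
$p\le CL^d$, so $\sigma^2p\le C\sigma\delta^\kappa\log^{3d}n$. In the first term of
\eqref{eq:three}, the frequencies up to $L$ contribute at most $C/n$ by the lemma. The others
contribute at most $Ce^{-c\log^{3/2}n}\le C/n$ by \eqref{eq:tail}. \qed

\section{Proof of Theorem~\ref{thm:dyn}}

In this section $n^{O(1)}$ denotes a power of $n$ whose exponent depends on $a$ and $r$ but
not on $A$. For large $A_0$, such a factor is smaller than any given power of $k$. Let
$\phi_j^t$ be the $j$-th normalized channel after $t$ steps, and let $\phi_j=\phi_j^0$. Put
\[
h_j=\mU c_j/\sqrt\epsilon=n^7\mU c_j\quad\text{at initialization},\qquad
\Phi(h)=\frac{\Pi h_+}{\sqrt{\|\Pi h_+\|^2+1}} .
\]
Then $\phi_j=\Phi(h_j)$, and $\Phi$ is $1$-Lipschitz with values in the unit ball. Let $V_0$
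be the restriction of $\mathcal T_r$ to the grid. Its dimension is $m=(2r+1)^d$.

\begin{lemma}[Initial channels are dense]\label{lem:dense}
With probability at least $1-Ck^{-1/2}$ the following holds. If $h\in V_0$ and
$\|h\|\le n^6$, or if $h=h_j/4$ for some $j$, then $\|h_{j'}-h\|\le n^{-4}$ for at least
$k^{5/6}$ indices $j'$.
\end{lemma}

\begin{proof}
Write $h_j=S\zeta_j+h_j^\perp$, where $\zeta_j$ is standard Gaussian in $(V_0,\|\cdot\|)$ and
$h_j^\perp\perp V_0$. By \eqref{eq:lowpass}, the singular values of $S:V_0\to V_0$ lie in
$[n^6,n^{a+7}]$, and $\E\|h_j^\perp\|^2\le n^{-12}$. By Gaussian concentration, with
probability $1-Ck^{-1/2}$ we have $\|h_j^\perp\|\le n^{-5}$ and
$\|\zeta_j\|\le\sqrt m+\sqrt{3\log k}\le2\sqrt{\log k}$ for all $j$. In both cases of the
lemma, $h$ is then within $n^{-5}$ of $S\zeta$ for some $\|\zeta\|\le\frac12\sqrt{\log k}$.

Let $\varrho=n^{-a-12}$, and take a $\varrho$-net of this ball with at most $k$ points. For
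each point $\zeta$ of the net,
\[
\mathbb P(\|\zeta_1-\zeta\|\le\varrho)\ge e^{-\|\zeta\|^2/2}\,\mathbb P(\|\zeta_1\|\le\varrho)
\ge ck^{-1/8}\varrho^m\ge2k^{-1/6}.
\]
By Chernoff's bound, with probability $1-ke^{-k^{5/6}/4}$ every net point has at least
$k^{5/6}$ of the $\zeta_{j'}$ within distance $\varrho$. For the net point closest to the
given $\zeta$, these indices obey $\|h_{j'}-h\|\le4n^{-5}$.
\end{proof}

\paragraph{Step I: The remaining random events.}
Let $\Sigma=\E\,\phi_1\otimes\phi_1$ and $\Sigma_k=\frac1k\sum_j\phi_j\otimes\phi_j$. By
stationarity, $\Sigma$ is diagonal in the Fourier basis with eigenvalues $\mu_\xi$, and
$\mu_0=0$. The expected squared Hilbert--Schmidt norm of $\Sigma_k-\Sigma$ is at most $1/k$.
So with probability $1-k^{-1/2}$,
\begin{equation}\label{eq:cov}
\|\Sigma_k-\Sigma\|\le k^{-1/4}.
\end{equation}
Let $\Pi_V$ be the projection onto the frequencies with $\Gamma\mu_\xi\ge1$. Its rank is less
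than $p$. Put $d_j=\|\phi_j-\Pi_V\phi_j\|$. By \eqref{eq:cov},
\begin{equation}\label{eq:dj}
\frac\Gamma k\sum_jd_j^2=\Gamma\operatorname{tr}\big((I-\Pi_V)\Sigma_k\big)
\le p-1+\Gamma nk^{-1/4}\le p .
\end{equation}
We count the noise at these frequencies as signal, and write
\[
\Pi y=x'+z',\qquad x'=\Pi x+\Pi_Vz,\qquad z'=(\Pi-\Pi_V)z .
\]
Given the initialization, $\ip{z'}{\phi_j}\sim\mathcal N(0,\sigma^2d_j^2)$. By Gaussian tail
bounds, with probability $1-Cn^{-2}$,
\begin{equation}\label{eq:noise}
|\ip{z'}{\phi_j}|\le2\sigma d_j\sqrt{\log k}\ \text{ for all }j,\qquad
\|\Pi_Vz\|^2+\mean(z)^2\le C\sigma^2p\log n,\qquad \|z\|\le\sqrt n .
\end{equation}
From now on we assume \eqref{eq:cov}, \eqref{eq:noise} and the event of
Lemma~\ref{lem:dense}. We will apply Proposition~\ref{prop} to the target $x'$ and the
weights \eqref{eq:mult}. For $i=(j,\pm)$ we take
\[
\phi_i=\pm\phi_j,\qquad w_i^0=w_\circ:=\frac{\omega^2}{4k},\qquad
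\lambda_i=2\sigma d_j\sqrt{\log k}+k^{-1/5}\le3\sigma\sqrt{\log k}\le\frac1{36T}.
\]

\paragraph{Step II: The comparison weights.}
Fix $g$, let $e=\Pi(x-Pg)$, and let $B=\ip e{(I+\Gamma\Sigma)^{-1}e}$ be the sum in
\eqref{eq:oracle}. We may assume that $g$ does at least as well as $g=0$, so that
$B+\capn g\log n/T\le1$. Put
\[
\mathcal R=B+\frac{\log n}T\capn g+\sigma^2p\log n .
\]

\emph{Sparse part.} Write $g=\int q_+\,d\nu$ with cost at most $2\capn g$. The vector $Pq_+$
is the average of $h_+$ over shifts $s$ within one pixel, where $h\in V_0$ is the restriction
of $q(\cdot+s)$ to the grid. We have
\[
\Pi h_+=\big(\|\Pi h_+\|^2+n^{-12}\|q\|_\infty^2\big)^{1/2}\ \Phi\big(n^6h/\|q\|_\infty\big).
\]
By Jensen's inequality, the average of the scalar factor over $s$ is at most
$\|q_+\|_{L^2}+n^{-6}\|q\|_\infty$. Replace the argument of $\Phi$ by the nearest $h_j$. By
Lemma~\ref{lem:dense} we obtain coefficients $\theta_j$ with
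\[
\sum_j|\theta_j|\le2\capn g,\qquad
\Big\|\Pi Pg-\sum_j\theta_j\phi_j\Big\|\le2n^{-4}\capn g\le\sigma .
\]

\emph{Dense part.} Ridge regression of $e$ on the channels gives coefficients $\theta_j'$ with
\[
\Big\|e-\sum_j\theta'_j\phi_j\Big\|^2+\frac k\Gamma\sum_j\theta_j'^2
=\ip e{(I+\Gamma\Sigma_k)^{-1}e}\le2B,
\]
where we used \eqref{eq:cov} and $\Gamma k^{-1/4}\le1/2$. In particular,
$\sum_j\theta_j'^2/w_\circ\le8TB$.

Set $\bar w_{j,\pm}=w_\circ+(\pm\theta_j)_++(\pm\theta'_j)_+$. We bound the three terms that
make up $K$. First, the bounds above and \eqref{eq:noise} give
$\|x'-\sum_i\bar w_i\phi_i\|^2\le C\mathcal R$.

Second, the function $s\mapsto\mathrm{KL}(w_\circ+s,w_\circ)$ is convex, and for $s\ge0$ it is
at most $s\log(1+s/w_\circ)\le s^2/w_\circ$. Hence
\[
\mathrm{KL}(\bar w,w^0)\le\sum_j|\theta_j|\log\Big(1+\frac{2|\theta_j|}{w_\circ}\Big)
+2\sum_j\frac{\theta_j'^2}{w_\circ}\le CT\mathcal R .
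\]

Third, use $|\theta'_j|\le w_\circ+\theta_j'^2/w_\circ$, $T\lambda_i\le1$, and \eqref{eq:dj}:
\[
T^2\sum_i\lambda_i^2\bar w_i
\le\frac{T\Gamma}k\sum_j\lambda_{j,+}^2+\sum_j\Big(|\theta_j|+\frac{\theta_j'^2}{w_\circ}\Big)
\le CT\mathcal R .
\]

We may thus take $K=CT\mathcal R$. Since $p\le n+1$, $T\le1/\sigma$ and $\sigma\log n\le1$, we
have $K\le Cn$ and $M\le C(n+\omega^2)$. The step size condition of Proposition~\ref{prop}
therefore holds.

\paragraph{Step III: The channels move little.}
We show by induction on $t\le\tau$ that
\begin{equation}\label{eq:frozen}
\max_j\|\phi_j^s-\phi_j\|\le k^{-1/4}\ \text{ for }s\le t,
\qquad\text{and \eqref{eq:hyp} holds for the steps before }t.
\end{equation}
This is trivial for $t=0$. Assume it for some $t<\tau$. Proposition~\ref{prop} gives
$\sum_iw_i^s\le72M$ and $\|x'-F_s\|\le C\sqrt n$ for $s\le t$. Therefore
$\|G_s-F_s\|\le72Mk^{-1/4}$ and $\|\Pi y-G_s\|\le n$. In particular $\eta|b_j^s|\le1/2$. Now
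\[
b_j^t-\ip{x'-F_t}{\phi_j}=\ip{z'}{\phi_j}+\ip{F_t-G_t}{\phi_j}+\ip{\Pi y-G_t}{\phi_j^t-\phi_j}.
\]
The last two terms total at most $n^{O(1)}k^{-1/4}\le k^{-1/5}$ in modulus. With
\eqref{eq:noise}, this proves \eqref{eq:hyp} at step $t$.

Next we bound the individual weights. Fix $i=(j,\pm)$. By the definition of $\Phi$, we have
$\Phi(h_j)=\vartheta\,\Phi(h_j/4)$ for some $\vartheta\in[1,4]$. By Lemma~\ref{lem:dense} and
\eqref{eq:frozen}, at least $k^{5/6}$ indices $j'$ obey
$\|\phi_j^s-\vartheta\phi_{j'}^s\|\le5n^{-4}$ for all $s\le t$. Let $i'=(j',\pm)$ have the same
sign as $i$. Then $|b_i^s-\vartheta b_{i'}^s|\le5n^{-3}$. Bernoulli's inequality and
$1+\eta b_{i'}^s\ge1/2$ give
\[
1+\eta b_i^s\le(1+\eta b_{i'}^s)^\vartheta+5\eta n^{-3}
\le(1+\eta b_{i'}^s)^\vartheta(1+80\eta n^{-3}).
\]
Squaring, multiplying over the steps, and using $T\le n$, we get
$w_i^s/w_\circ\le2(w_{i'}^s/w_\circ)^\vartheta$ for $s\le t$. For each $s$, one of these indices
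$i'$ has $w_{i'}^s\le72Mk^{-5/6}$, that is, $w^s_{i'}/w_\circ\le n^{O(1)}k^{1/6}$. Consequently,
\[
w_i^s\le n^{O(1)}k^{4/6}w_\circ\le n^{O(1)}k^{-1/3}\qquad\text{for all }i\text{ and }s\le t .
\]

The map $c\mapsto\phi(c)$ is $n^{O(1)}$-Lipschitz, and the same bound holds for the Jacobian
used in the gradient step. The gradient in $c_j$ thus has norm at most
$n^{O(1)}|v_j\gamma_j|\,\|\Pi y-G_s\|$. As $v_j\gamma_j=w_{j,+}-w_{j,-}$, summing over the
steps yields
\[
\|\phi_j^{t+1}-\phi_j\|\le Tn^{O(1)}k^{-1/3}\le k^{-1/4}.
\]
This completes the induction.

\paragraph{Step IV: Conclusion.}
Proposition~\ref{prop} now gives $\|x'-F_\tau\|^2\le C\mathcal R$, and \eqref{eq:frozen} gives
$\|G_\tau-F_\tau\|\le72Mk^{-1/4}\le\sigma$. By \eqref{eq:noise},
\[
\|\tilde x_\tau-x\|\le|\mean(z)|+\|G_\tau-F_\tau\|+\|F_\tau-x'\|+\|\Pi_Vz\|\le C\sqrt{\mathcal R}.
\]
The events we used do not depend on $g$, so we may take the infimum. \qed

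\section{Proof of Proposition~\ref{prop}}

Let $H_t=\mathrm{KL}(\bar w,w^t)$, $e_t=\|x-F_t\|$, and
$\Delta=\|x-\sum_i\bar w_i\phi_i\|^2$. We prove $H_t\le36K$ by induction. Assume it up to step
$t$, and drop the superscript $t$.

Let $H_{t,i}$ be the $i$-th summand of $H_t$. From $\log s\le s-1$ we get
$H_{t,i}\ge(\sqrt{w_i}-\sqrt{\bar w_i})^2$. Hence $w_i\le2\bar w_i+2H_{t,i}$ and
$|w_i-\bar w_i|\le2\sqrt{\bar w_iH_{t,i}}+H_{t,i}$. With Cauchy--Schwarz this gives
\begin{equation}\label{eq:sums}
\sum_iw_i\le72M,\qquad
\sum_i\lambda_i^2w_i\le\frac{3K}{T^2},\qquad
\sum_i\lambda_i|w_i-\bar w_i|\le\frac{13K}T .
\end{equation}
In particular $\eta|b_i|\le\eta(\|x\|+72M+1)\le1/2$. Since $\log(1+s)\ge s-s^2$ for
$|s|\le1/2$,
\[
H_{t+1}-H_t\le2\eta\sum_i(w_i-\bar w_i)b_i+\eta^2\sum_i(w_i+2\bar w_i)b_i^2 .
\]
By \eqref{eq:hyp} and \eqref{eq:sums}, the first sum is at most
\[
\Big\langle x-F_t,\,F_t-\sum_i\bar w_i\phi_i\Big\rangle+\frac{13K}T
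\le-\frac{e_t^2}2+\frac\Delta2+\frac{13K}T .
\]
Since $b_i^2\le2e_t^2+2\lambda_i^2$, the second sum is at most $148Me_t^2+10K/T^2$. The step
size condition and $T\ge1$ then give
\[
H_{t+1}-H_t\le-\frac\eta2e_t^2+\eta\Delta+\frac{27\eta K}T .
\]
Summing over the steps,
\[
H_{t+1}+\frac\eta2\sum_{s\le t}e_s^2\le H_0+T\Delta+27K\le28K .
\]
This closes the induction and shows that $\min_{s<\tau}e_s^2\le56K/T$.

It remains to show that $e_t$ is nearly monotone. The increment of $w_i$ is
$\eta(2+\eta b_i)w_ib_i$, with $2+\eta b_i\in[3/2,5/2]$. By Cauchy--Schwarz,
\[
\|F_{t+1}-F_t\|^2\le\frac{25}4\eta^2\cdot72M\sum_iw_ib_i^2\le\eta\sum_iw_ib_i^2 .
\]
Therefore
\[
e_{t+1}^2-e_t^2\le\eta\sum_iw_i\big(-3b_i^2+5\lambda_i|b_i|+b_i^2\big)
\le\frac{25}8\eta\sum_i\lambda_i^2w_i\le\frac{10\eta K}{T^2}.
\]
Over at most $\tau$ steps, $e_t^2$ increases by at most $10K/T$. Both bounds on $e_t$
follow. \qed

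\section{Proof of Lemma~\ref{lem:edge}: The cap norm of an edge}\label{app:edge}

We first treat a single bent piece. Fix a point $s_0$, a rotation $O$, scales
$1/n\le\delta\le\ell\le c$, and a polynomial $\Psi$ on $\R^{d-1}$ of degree at most $r$ with
bounded coefficients and $\Psi(0)=0$. Define the coordinates
\begin{equation}\label{eq:chart}
S=O\Big(\frac{\tan\pi(s-s_0)_i}\pi\Big)_{i\le d},\qquad
X=\Big(\frac{S_1-\Psi(S')}\delta,\ \frac{S'}\ell\Big),
\end{equation}
where the tangent is applied in the standard coordinates of the torus. The map $s\mapsto X$
is a diffeomorphism from the open unit cube centered at $s_0$ onto $\R^d$, and
$ds\le\delta\ell^{d-1}dX$. On bounded sets of $X$, the function $s-s_0$ and its first two
derivatives in $X$ are $O(\ell)$.

\begin{lemma}\label{lem:piece}
Suppose that $\varphi$, as a function of $X$, is supported in $|X|\le C$ and has $C^2$ norm at
most $C$. Then there is a function $g$, supported within distance $C\ell$ of $s_0$, with
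$\|\varphi-g\|_\infty\le C/n$ and $\capn g\le C(\delta\ell^{d-1})^{1/2}$.
\end{lemma}

\begin{proof}
Let $W(s)=\prod_i\cos^{2r}\pi(s-s_0)_i$. The function $F=\varphi/W$ obeys the same bounds as
$\varphi$. Let $Q_l$ be convolution in $X$ with the probability density proportional to
$(1-4^l|X|^2)_+$. This density is even, so $\|Q_lF-F\|_\infty\le C4^{-l}$. Choose $J$ with
$4^J\asymp n$, and set $g=W\cdot Q_J^2F$. This function has the stated support and accuracy.

Convolutions commute, so
\[
Q_J^2F=Q_0Q_0F+\sum_{l<J}(Q_{l+1}+Q_l)(Q_{l+1}-Q_l)F=\sum_{l\le J}Q_lF_l,
\]
where $\|F_l\|_\infty\le C4^{-l}$ and the $F_l$ are supported in a fixed ball. Hence, with a
normalizing constant $c_d$,
\[
g=c_d\sum_{l\le J}2^{ld}\int F_l(X_0)\,(q_{l,X_0})_+\,dX_0,\qquad
q_{l,X_0}=W\cdot\big(1-4^l|X-X_0|^2\big).
\]
The last factor is a polynomial of degree at most $2r$ in the tangents, with coefficients
$O(4^l\delta^{-2})$. For $j\le2r$, the function
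$\tan^j(\pi s)\cos^{2r}(\pi s)=\sin^j(\pi s)\cos^{2r-j}(\pi s)$ is a $1$-periodic
trigonometric polynomial of degree at most $r$. Thus $q=q_{l,X_0}$ lies in $\mathcal T_r$, and
\[
\|q\|_\infty\le Cn^3,\qquad\|q_+\|_{L^2}\le C(2^{-ld}\delta\ell^{d-1})^{1/2}.
\]
The second bound is at least $cn^{-9/4}$, so it also dominates $n^{-6}\|q\|_\infty$. Therefore
\[
\capn g\le C\sum_l2^{ld}\,4^{-l}\,2^{-ld/2}(\delta\ell^{d-1})^{1/2},
\]
and the series converges because $d\le3$.
\end{proof}

By convexity and density, it suffices to prove Lemma~\ref{lem:edge} for a single edge. We
work on $\R^d$ in the coordinates of the edge and periodize at the end. So let
$f=\chi\,1\{R>0\}$ with $R(s)=s_1-\psi(s')$.

We claim that for $1/n\le\delta\le c$, the difference $f_{\delta/2}-f_\delta$ is uniformly
within $C/n$ of a function of cap norm at most $C\delta^\kappa$. The lemma follows by summing
over the $O(\log n)$ scales $\delta,\delta/2,\dots$ that are at least $1/n$, since
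$\|f-f_{\delta'}\|^2_{L^2}\le C\delta'$ for every $\delta'$.

To prove the claim, let $\zeta$ be a smooth, compactly supported function equal to one on a
large fixed interval around zero. We split the difference with the cutoff $\zeta(R/\delta)$.

\paragraph{Away from the edge.}
Where $\zeta(R/\delta)\neq1$, the mollifier does not meet the edge. The difference there is
$0$ or $\chi_{\delta/2}-\chi_\delta$. So the derivatives of order $j\le2$ of
$(1-\zeta(R/\delta))(f_{\delta/2}-f_\delta)$ are $O(\delta^{2-j})$. A smooth partition of unity
at scale $\delta$ cuts this function into $O(\delta^{-d})$ pieces. Each is $\delta^2$ times a
function covered by Lemma~\ref{lem:piece}, with $\ell=\delta$ and $\Psi=0$. The total cap norm
is $O(\delta^{2-d/2})=O(\delta^\kappa)$. The errors have bounded overlap.

\paragraph{Near the edge.}
Let $\ell=\delta^{1/\alpha}$. Use a smooth partition of unity in $s'$ at scale $\ell$ to cut
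$\zeta(R/\delta)(f_{\delta/2}-f_\delta)$ into $O(\ell^{-(d-1)})$ pieces. Each lies within
distance $C\ell$ of a point $s_0$ with $R(s_0)=0$, and these points can be taken
$\ell$-separated.

Use the chart \eqref{eq:chart}, with $O$ the rotation to the coordinates of the edge. By the
implicit function theorem, near $S=0$ the surface $R=0$ is the graph over $S'$ of a function
with bounded $C^\alpha$ norm. Let $\Psi$ be its Taylor polynomial of degree $\alpha-1\le r$ at
zero. Then $R=\Theta(\delta X_1,\ell X')$, where $\Theta$ has bounded $C^\alpha$ norm,
$\partial_1\Theta\ge1/2$ near zero, and $\Theta(0,S')=O(|S'|^\alpha)$. On the piece we have
$|S|\le C\ell$ and $|R|\le C\delta$, so $|X|\le C$.

We check the $C^2$ bound. For $j=1,2$, the $j$-th derivatives of $\Theta$ in $S'$ are
$O(\ell^{\alpha-j}+\delta)=O(\delta\ell^{-j})$ on bounded sets of $X$. A derivative in $X_1$
contributes a factor $\delta$. Hence $R/\delta$ is bounded in $C^2$ as a function of $X$. So
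are both cutoffs. Next, with $\rho$ written in the coordinates of the edge,
\[
f_\delta(s)=\int_{\R^{d-1}}\int_{-\infty}^{\Omega(s,w')}\rho(w)\chi(s-\delta w)\,dw_1\,dw',
\qquad
\Omega=\frac{R(s)}\delta+\frac{\psi(s')-\psi(s'-\delta w')}\delta .
\]
For bounded $w'$, the last fraction and its gradient in $s'$ are bounded. Its Hessian is
$O(1/\delta)=O(\ell^{-2})$ if $\alpha=2$, and $O(1)$ if $\alpha\ge3$. The derivatives of $s$ in
$X$ are $O(\ell)$, so $\Omega$ is bounded in $C^2$ as a function of $X$. The same then holds
for $f_\delta$, and likewise for $f_{\delta/2}$.

Lemma~\ref{lem:piece} thus applies to every piece. The errors again have bounded overlap, and
the total cap norm is at most
\[
C\ell^{-(d-1)}(\delta\ell^{d-1})^{1/2}=C\delta^\kappa .
\]
This proves the claim. \qed

\section{Proof of Lemma~\ref{lem:dual}: The dual kernels}\label{app:dual}

\paragraph{Flat filter, upper bound.}
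Write $h=\sqrt n\,\mU c=h_0-\theta\mathbf 1$. Here $h_0$ is standard Gaussian in the mean-zero
part of $V_0$, and $\theta\sim\mathcal N(0,1)$ is independent of $h_0$. Then
$\phi=\Pi h_+/\sqrt{\|\Pi h_+\|^2+n\epsilon}$.

Let $\mathcal L$ be $N^2$ times the graph Laplacian of the grid. Its eigenvalues are
comparable to $|\xi|^2$, so we must show that $\E\ip\phi{\mathcal L\phi}\le C\log n$. Write
$\|\cdot\|_1$ for the mean absolute value. The ReLU is monotone and $1$-Lipschitz, so a
comparison over each pair of adjacent pixels gives
\[
\ip{h_+}{\mathcal Lh_+}\le\ip{h_+}{\mathcal Lh_0}\le C\|h_0\|_\infty\|h_+\|_1,
\qquad
\ip{h_+}{\mathcal Lh_+}\le\ip{h_0}{\mathcal Lh_0}\le C\|h_0\|_\infty^2 .
\]
Since $h_0$ has at most $m$ Fourier coefficients, $\|h_0\|_\infty\le m\|h_0\|_1$. As its mean
is zero, $\|(\pm h_0)_+\|_1\ge\|h_0\|_\infty/(2m)$. In particular, $h_0\le0$ on a fraction at
least $1/(2m)$ of the pixels. For $\theta\ge0$, Cauchy--Schwarz then gives
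$\|\Pi h_+\|^2\ge\|h_+\|^2/(2m)$. Using $\frac d{d\theta}\|h_+\|^2=-2\|h_+\|_1$, we get
\[
\int_0^\infty\ip\phi{\mathcal L\phi}\,d\theta
\le C\|h_0\|_\infty\int_0^\infty\frac{\|h_+\|_1}{\|h_+\|^2+n\epsilon}\,d\theta
\le C\|h_0\|_\infty\log\Big(1+\frac{\|h_0\|^2}{n\epsilon}\Big).
\]
The right side has expectation $O(\log n)$, and the density of $\theta$ is bounded.

For $\theta<0$, the vector $(h_0)_+$ is a pixelwise $1$-Lipschitz function of $h_+$. Hence
$\|\Pi h_+\|^2\ge\|\Pi(h_0)_+\|^2\ge c\|h_0\|_\infty^2$, and $\ip\phi{\mathcal L\phi}\le C$.

\paragraph{Flat filter, lower bound.}
Identify $h_0$ with an element of $\mathcal T_r$. With probability at least $c$, it lies in a
small fixed $C^2$ neighborhood of $\sum_i\cos2\pi s_i$. It then has a unique maximizer $s_*$,
and $h_0(s_*)-h_0(s)\asymp|s-s_*|^2$ on the torus.

Let $\varrho=c_1/|\xi|$ with $c_1$ small. With conditional probability at least $c\varrho^2$,
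we have $h_0(s_*)-\theta\in[\varrho^2,2\varrho^2]$. Then $h_+$ is at most $2\varrho^2$, is
supported within distance $C\varrho$ of $s_*$, and is at least $\varrho^2/2$ within distance
$c\varrho$. If $|\xi|\le cN$, both balls contain a fraction $\asymp\varrho^d$ of the pixels.
For small $c_1$, the phase of $e^{2\pi i\xi\cdot s}$ varies by less than one on the support.
Hence
\[
|\widehat{h_+}(\xi)|\ge c\varrho^{d+2},\qquad\|h_+\|^2+n\epsilon\le C\varrho^{d+4}.
\]
On this event $|\hat\phi(\xi)|^2\ge c\varrho^d$, which gives $\mu_\xi\ge c\varrho^{d+2}$.

\paragraph{Tuned filter.}
Let $h=\mU c$. Its mean is $\mathcal N(0,n^{61})$ and independent of $\Pi h$, and
$\E\|\Pi h\|^2\le C/n$. So $h$ changes sign with probability at most
$n^{-61/2}\,\E\|\Pi h\|_\infty\le n^{-30}$. If it does not change sign, $\phi$ is a multiple of
$\Pi h$ and has no frequency above $L$. This proves the first bound.

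For $0<|\xi|_\infty\le L$, the coefficient $\hat h(\xi)$ is Gaussian with variance at least
$n^{-27}$. With probability at least $1/4$, we have $h>0$, $\|\Pi h\|\le1$ and
$|\hat h(\xi)|\ge n^{-14}$. Hence $\mu_\xi\ge n^{-28}/8$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
Let $\delta=\sigma^{1/(d+\kappa)}$, $\ell=\delta^{1/\alpha}$, and
$\sigma'=c_0\sigma/\sqrt{\log n}$ with $c_0$ small. Consider the $D\asymp\delta^{-d}$ real
trigonometric basis functions with $1/\delta\le|\xi|\le2/\delta$. Let $f$ be their linear
combination with independent coefficients, uniform on $\{\pm\sigma'\}$. We claim that
$f\in\Ed$ with probability at least $1-1/n$.

Partition the frequencies into $O((\ell/\delta)^{d-1})$ double cones of aperture at most
$\delta/\ell$. Write $f=\sum_jf^{(j)}$ accordingly, where $f^{(j)}$ has $D_j\ge1$ terms. In
coordinates whose first axis lies in cone $j$, its frequencies obey $|\xi_1|\le2/\delta$ and
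$|\xi'|\le2/\ell$. Put $X=(s_1/\delta,s'/\ell)$. At any point, a derivative of $f^{(j)}$ in $X$
of order at most $\alpha$ is a Rademacher sum of $D_j$ terms of size $O(\sigma')$. Apply
Hoeffding's inequality and a union bound over a net of the torus with polynomially many
points. With probability $1-1/n$, for all $j$, these derivatives are bounded everywhere by
\[
A_j=C\sigma'\sqrt{D_j\log n}.
\]

Fix a finite smooth partition of unity on $\TT^d$ by functions supported in balls of radius
$1/4$. Let $\chi$ be one of them, and center the coordinates at its ball. For a small constant
$c_1$, consider
\[
H(s)=s_1+c_1\delta f^{(j)}(s)/A_j=\delta\big(X_1+c_1f^{(j)}/A_j\big).
\]
By the implicit function theorem, each set $\{H>\lambda\}$ has the form
$\{X_1>\tilde\psi(X')\}$, where the derivatives of $\tilde\psi$ of orders $1,\dots,\alpha$ are
at most $Cc_1\le1$. In the coordinates $s$, the boundary is the graph of
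$\delta\tilde\psi(s'/\ell)$. Its derivatives of order $1\le i\le\alpha$ are at most
$\delta\ell^{-i}\le1$. On the support of $\chi$ we have $|H|\le1$, so
\[
\frac{c_1\delta}{A_j}\,\chi f^{(j)}=\chi\cdot(H-s_1)
=\int_{-1}^1\chi\cdot\big(1\{H>\lambda\}-1\{s_1>\lambda\}\big)\,d\lambda\ \in\ C\Ed .
\]
Summing over $\chi$ and $j$ shows that $f\in\Lambda\Ed$, where, by Cauchy--Schwarz,
\[
\Lambda=\frac C\delta\sum_jA_j
\le C\sigma'\sqrt{\log n}\ \delta^{-1-d/2}(\ell/\delta)^{(d-1)/2}
=Cc_0\,\sigma\delta^{-(d+\kappa)}\le1 .
\]
This proves the claim.

Since $2/\delta\le N/4$, the operator $P$ maps the $D$ basis functions to orthogonal vectors
with norms in $[c,1]$. Each sign is therefore observed independently, at signal-to-noise ratio
at most one. So every estimator has Bayes risk at least $cD\sigma'^2$.

Project the estimator onto the box whose vertices are the possible values of $Pf$. This does
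not increase the loss, and it bounds the loss by $4D\sigma'^2$. The event $f\notin\Ed$ then
contributes at most $4D\sigma'^2/n$ to the Bayes risk. Hence the worst-case risk on $\Ed$ is at
least
\[
cD\sigma'^2\ge c\,\sigma\delta^\kappa/\log n .
\]

\paragraph{Part (b).}
The function $f=c\,1\{0<s_1<1/3\}$ lies in $\Ed$ for small $c$. Every dyadic interval
containing $1/3$ is cut by it in the ratio $1:2$ or $2:1$. So at each level $j<\log_2N$, the
image $Pf$ has $2^{j(d-1)}$ Haar coefficients of modulus $\asymp2^{-jd/2}$.

Since $\sigma\ge\varsigma_0/\sqrt n$, we can choose $j$ with $2^{-jd/2}\asymp\sigma$. For each of
these coefficients, with probability at least $c$, the noisy value has at most half the
modulus of the true one. A shrinkage rule then makes a squared error of at least $c\sigma^2$ in
this coefficient. Its risk is thus at least $c2^{j(d-1)}\sigma^2\asymp\sigma^{2/d}$.

\paragraph{Part (c).}
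Let $f=\pm c1_B\in\Ed$, with a random sign and a ball $B$ whose center is uniform and whose
radius $\varrho$ is uniform in $[1/8,1/4]$. Then
$|\hat f(\xi)|=c(\varrho/|\xi|)^{d/2}|J_{d/2}(2\pi\varrho|\xi|)|$. The asymptotics of the
Bessel function give $\E|\hat f(\xi)|^2\ge c|\xi|^{-(d+1)}$ for $\xi\ne0$.

The image $Pf$ is centered and stationary, so its covariance is diagonal in the Fourier basis.
Aliased frequencies are uncorrelated, and pixel averaging damps frequencies
$|\xi|_\infty<N/2$ by at most a constant factor. The eigenvalues therefore obey
$\lambda_\xi\ge c|\xi|^{-(d+1)}$ for $0<|\xi|_\infty<N/2$.

The affine estimator with the smallest average risk is the Wiener filter, whose risk is
$\sum_\xi\lambda_\xi\sigma^2/(\lambda_\xi+\sigma^2)$. The frequencies with
$|\xi|\le\sigma^{-2/(d+1)}<N/2$ contribute at least $c\sigma^{2/(d+1)}$. \qed

\end{document}
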